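\documentclass[12pt, reqno]{amsart}
\usepackage[body={6.3in,9.3in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\Rb{\overline{\mathbb{R}}}
\def\Z{\mathcal{Z}}
\def\bi{\mathbf{i}}
\def\bj{\mathbf{j}}
\DeclareMathOperator{\osc}{osc}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}

\title{Three ordinal axioms force a mixed Perron Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider ranking methods, defined on skew-symmetric comparison matrices of all sizes, which are self-consistent, independent of bonuses given to third items, and independent of a common additive criterion. We show that, up to the breaking of ties, such a method ranks by a solution of the eigenvector equations of the Perron family averaged against a unique probability measure on $[-\infty,\infty]$. HodgeRank, Perron Rank and Tropical Rank correspond to point masses. If the method is also continuous and self-consistent in the strong sense, then one further axiom on ties leaves exactly two families, Perron Rank and matrix balancing, which meet at HodgeRank. In the same class, monotonicity and efficiency each characterize matrix balancing.
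\end{abstract}
\maketitle

Let $A=[A_{ij}]$ be a skew-symmetric matrix indexed by a finite set of items, where $A_{ij}$ is the margin by which $i$ beats $j$. Write $A_i$ for its $i$-th row, and $\partial t:=[t_i-t_j]$ for the matrix of a vector $t$. For $x\in\R^n$ put
\[ K_k(x):=\frac1k\log\Big(\frac1n\sum_{l=1}^n e^{kx_l}\Big). \]
This extends continuously to $k\in\Rb:=[-\infty,\infty]$, where $K_{-\infty}$, $K_0$ and $K_\infty$ are the minimum, the mean and the maximum. The solutions $s$ of $K_k(A_i+s)=s_i+\lambda$ make up the \emph{Perron family} of Tran \cite{tran}. For $0<k<\infty$ the vector $e^{ks}$ is the principal eigenvector of $[e^{kA_{ij}}]$, which is Saaty's Perron Rank \cite{saaty}. Negative $k$ corresponds to using the left eigenvector. At $k=0$ one has HodgeRank \cite{jlyy}, and at $k=\infty$ Tropical Rank \cite{elsner}.

Tran proved that HodgeRank is the limit of Perron Rank as $k\to0$. She asked which method is best, and whether Perron Rank is optimal among all ranking methods for some objective. Behind these questions lies a more basic one: why should a ranking method come from this family at all? Our first theorem derives the family from three axioms which concern only the order of the items.

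A \emph{ranking method} assigns to each $A$, of any size, a complete and transitive relation $\succeq_A$ on its items, in a way that respects relabeling. Let $A\oplus B$ be the matrix on pairs of items with entries $(A\oplus B)_{(i,a),(j,b)}=A_{ij}+B_{ab}$. It compares alternatives on two unrelated criteria, and in multiplicative notation it is the Kronecker product. Call a method \emph{admissible} if it satisfies the following.
\begin{itemize}
\item[(A1)] \emph{Self-consistency.} Let $i\ne j$, and let $\pi$ be a bijection from the items other than $i$ to the items other than $j$. If $A_{il}>A_{j\pi(l)}$ and $l\succeq_A\pi(l)$ for all $l\neq i$, then $i\succ_A j$.
\item[(A2)] \emph{Independence of bonuses.} If $t_i=t_j$, then $i\succeq_{A+\partial t}j$ if and only if $i\succeq_A j$.
\item[(A3)] \emph{Independence of a common criterion.} $(i,b)\succeq_{A\oplus B}(j,b)$ if and only if $i\succeq_A j$.
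\end{itemize}
Axiom (A1) says that better results against opponents who are no weaker earn a better rank. Axiom (A2) says that improving all results of a third item by the same amount does not affect the order of $i$ and $j$.

Axiom (A1) is a weak form of the self-consistency of Chebotarev and Shamis \cite{cs}. In their form the inequalities $A_{il}\ge A_{j\pi(l)}$ and $l\succeq_A\pi(l)$ imply $i\succeq_A j$, strictly if any one of them is strict. Call an admissible method \emph{regular} if it satisfies this stronger form and the sets $\{A: i\succeq_A j\}$ are closed.

For a finite signed measure $\mu$ on $\Rb$ let $\Phi_\mu(x):=\int K_k(x)\,d\mu(k)$. If $\mu$ is a probability measure, a \emph{$\mu$-eigenvector} of $A$, with eigenvalue $\lambda$, is a vector $s$, taken modulo constants, such that
\begin{equation}\label{eqn:eig}
\Phi_\mu(A_i+s)=s_i+\lambda\quad\text{for all } i.
\end{equation}
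One always exists, and it is unique if $\mu(\R)>0$ (Lemma \ref{lem:eig}). In that case we denote it by $V_\mu(A)$ and call it the \emph{mixed Perron Rank}. The average is taken over the equations of the Perron family, not over their solutions.

\begin{thm}\label{thm:main}
\leavevmode
\begin{itemize}
\item[(a)] For each admissible method there is a unique probability measure $\mu$ on $\Rb$ such that every $A$ has a $\mu$-eigenvector $s$ for which $s_i>s_j$ implies $i\succ_A j$.
\item[(b)] Every probability measure on $\Rb$ arises in this way.
\item[(c)] The regular methods are exactly the rankings by $V_\mu$ with $\mu(\R)>0$.
\end{itemize}
\end{thm}

Thus, up to ties and to the choice of eigenvector when $\mu(\R)=0$, the admissible methods are indexed by a simplex whose extreme points are the members of the Perron family. No axiom can be dropped. The method which ties all items fails only (A1), and ranking by $\sum_l e^{A_{il}}$ fails only (A2). Using HodgeRank for odd sizes and Perron Rank for even sizes fails only (A3), since the two can disagree \cite{nmt}.

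Earlier axiomatizations for comparison matrices mostly single out HodgeRank \cite{barzilai, csato}. Fichtner \cite{fichtner} characterized the principal eigenvector in a fixed base, by axioms on the score vector which include smoothness. Chebotarev and Shamis \cite{cs} showed that self-consistent scores solve some monotone system of equations. Theorem \ref{thm:main} says what that system must be under (A2) and (A3).

The functionals $\Phi_\mu$ are the monotone additive statistics of Mu, Pomatto, Strack and Tamuz \cite{mpst}, who proved that these are all the normalized statistics of bounded random variables which respect stochastic dominance and add over independent sums. We follow their plan of a dominance theorem followed by duality, using the large-sample dominance theorem of Aubrun and Nechita \cite{an}. In our setting no statistic is given, the rows are coupled by skew-symmetry, and the hypothesis of (A1) refers to the unknown ranking. Lemma \ref{lem:score} and Propositions \ref{prop:nodom} and \ref{prop:unique} deal with these points.

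The next result isolates the Perron family inside the simplex. Call a method \emph{stable} if, whenever all items are tied, they remain tied with one another after the addition of one new item whose margin against each of them is $0$. Put $\nu_k:=\frac12(\delta_k+\delta_{-k})$. For $k>0$, the vector $V_{\nu_k}(A)$ minimizes $\sum_{i,j}\cosh k(A_{ij}-s_i+s_j)$, because the first-order conditions are \eqref{eqn:eig} with $\lambda=0$. This is Osborne's \emph{balancing} \cite{osborne} of $[e^{kA_{ij}}]$. For $k=0$ it is HodgeRank, which minimizes the sum of squares.

\begin{thm}\label{thm:stable}
A regular method is stable if and only if its measure is $\delta_k$ or $\nu_k$ for some $k\in\R$.
\end{thm}

We turn to objective functions. A method is \emph{monotone} if $i\succeq_A l$ persists when an entry $A_{ij}=-A_{ji}$ is raised. A vector $s$ is \emph{efficient} for $A$ if no other vector decreases one of the numbers $|A_{ij}-s_i+s_j|$ without increasing another. Every minimizer of an objective which is strictly increasing in these numbers is efficient.

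\begin{thm}\label{thm:mono}
For a regular method with measure $\mu$, the following are equivalent.
\begin{itemize}
\item[(a)] $V_\mu(A)$ is efficient for every $A$.
\item[(b)] The eigenvalue in \eqref{eqn:eig} is $0$ for every $A$.
\item[(c)] The method is monotone.
\item[(d)] $\mu=\nu_k$ for some $k\in\R$.
\end{itemize}
\end{thm}

So the balancing methods are the only regular ones whose scores optimize an objective of this kind. Perron Rank was already known to be inefficient \cite{bcc, bozoki} and not monotone \cite{cp}. It also fails to be \emph{reversible}, meaning that $\succeq_{-A}$ is not always the reverse of $\succeq_A$ \cite{jbw}. Boz\'oki and Csat\'o \cite{bc} list the connection between the last two defects as unexplored. For stable regular methods they are equivalent. Call a method \emph{unit-free} if $\succeq_{cA}$ equals $\succeq_A$ for all $c>0$.

\begin{cor}\label{cor:char}
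The measure of a unit-free admissible method is carried by $\{-\infty,0,\infty\}$. Among stable regular methods, HodgeRank is the only unit-free one, and monotonicity is equivalent to reversibility. The stable regular methods which are not reversible are exactly the Perron Ranks $V_{\delta_k}$ with $k\in\R\setminus\{0\}$.
\end{cor}

The classification extends to incomplete data. Suppose that $A_{ij}$ is given only on the diagonal and on the edges of a connected graph, and let $A_i$ consist of the given entries. An entry of $A\oplus B$ is given when both of its terms are, and in (A1) the bijection $\pi$ goes from the neighbors of $i$ to the neighbors of $j$. We need one more axiom, which holds automatically for admissible methods on complete data.
\begin{itemize}
\item[(A0)] All items are tied if all given entries are $0$. For each $A$ and $i\neq j$, one has $i\succ_{A+\partial t}j$ once $t_i-t_j$ is large enough.
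\end{itemize}

\begin{thm}\label{thm:graph}
Theorem \ref{thm:main}(a) holds for methods on all connected graphs which satisfy \textup{(A0)--(A3)}. Conversely, if $\mu(\R)>0$, then \eqref{eqn:eig} has a unique solution on each connected graph, and the ranking by it satisfies \textup{(A0)--(A3)}.
\end{thm}

To summarize, under our axioms the choice of a ranking method is the choice of a probability measure on the Perron family. HodgeRank, besides being the limit of Perron Rank, is the one point where the two curves of stable regular methods meet. The axioms do not select the base $k$, and we make no claim about statistical risk.

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:main}}
For vectors $x,y$, let $x\oplus y$ be the vector of all sums $x_l+y_{l'}$, so that the rows of $A\oplus B$ are $A_i\oplus B_a$. We have
\begin{equation}\label{eqn:add}
K_k(x\oplus y)=K_k(x)+K_k(y),\qquad K_k(cx)=cK_{ck}(x)\quad(c\neq0).
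\end{equation}
The number $K_k(x)$ is nondecreasing in $k$ and in $x$, strictly in $x$ when $k$ is finite, and it commutes with adding a constant to $x$. Say that a finite signed measure $\sigma$ \emph{levels} a matrix $E$ if $\Phi_\sigma(E_i)$ does not depend on $i$. Then $s$ is a $\mu$-eigenvector of $A$ exactly when $\mu$ levels the \emph{residual} $A-\partial s$. We write $\check\sigma$ for the image of $\sigma$ under $k\mapsto-k$, $0_m$ for the zero matrix on $m$ items, $\osc x:=\max x-\min x$, and $\|A\|:=\max|A_{ij}|$.

The first lemma is standard nonlinear Perron--Frobenius theory; compare \cite{gg}.

\begin{lem}\label{lem:eig}
Every $A$ has a $\mu$-eigenvector. All of them satisfy $\osc s\le2\|A\|$ and have the same eigenvalue $\lambda(A)$. If $\mu(\R)>0$, the eigenvector is unique and continuous in $A$.
\end{lem}
\begin{proof}
The map $F(s)_i:=\Phi_\mu(A_i+s)$ is continuous and monotone, commutes with adding constants, and satisfies $\osc F(s)\le2\|A\|$. Brouwer's theorem gives a fixed point modulo constants. For two eigenvectors $s,s'$ with difference $u=s-s'$,
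\begin{equation}\label{eqn:max}
\min u\le F(s)_i-F(s')_i=u_i+\lambda-\lambda'\le\max u\quad\text{for all }i,
\end{equation}
so $\lambda=\lambda'$. If $\mu(\R)>0$, fix a coordinate $l$; every $F_i$ is strictly increasing in it. If $u$ is not constant, then $u_l$ differs from $\min u$ or from $\max u$. The corresponding inequality in \eqref{eqn:max} is then strict for all $i$, which is impossible. Continuity follows from uniqueness and compactness.
\end{proof}

Now fix an admissible method. We first show that it has scores.

\begin{lem}\label{lem:score}
For each $A$ there is a unique vector $s(A)$, modulo constants, such that for all $t$
\begin{equation}\label{eqn:score}
s(A)_i+t_i>s(A)_j+t_j\ \Longrightarrow\ i\succ_{A+\partial t}j.
\end{equation}
It satisfies $s(A+\partial t)=s(A)+t$ and $s(A\oplus B)=s(A)\oplus s(B)$.
\end{lem}
\begin{proof}
If $A_{ij}>0$ and $A_{il}>A_{jl}$ for all $l\ne i,j$, then $i\succ_Aj$. Indeed, otherwise $j\succeq_A i$, and (A1) applies with $\pi(j)=i$ and $\pi(l)=l$ for the other $l$.

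By (A2), whether $i\succeq_{A+\partial t}j$ depends only on $t_i-t_j$. Let $\tau_{ij}$ be the infimum of the differences for which it holds. By the previous paragraph $\tau_{ij}$ is finite, and it equals $-A_{ij}$ if there are only two items. Suppose there are at least three. Completeness gives $\tau_{ij}+\tau_{ji}\le0$. For distinct $i,j,l$, transitivity gives
\[ \tau_{il}\le\tau_{ij}+\tau_{jl}\le\tau_{ij}+\tau_{ji}+\tau_{il}. \]
Hence $\tau_{ji}=-\tau_{ij}$ and $\tau_{il}=\tau_{ij}+\tau_{jl}$, so $\tau_{ij}=s_j-s_i$ for some vector $s$. The hypothesis of \eqref{eqn:score} then reads $t_j-t_i<\tau_{ji}$, which proves \eqref{eqn:score}. Uniqueness and the first identity follow at once.

Since $(A\oplus B)+\partial(t\oplus0)=(A+\partial t)\oplus B$, axiom (A3) shows that the threshold of the pair $(i,b),(j,b)$ is $\tau_{ij}$. By relabeling, the same holds in the second coordinate. This is the second identity.
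\end{proof}

Items exchanged by a symmetry of $A$ are tied, and so have equal scores. Let $\Z:=\{E:s(E)=0\}$ be the zero-fiber, taken over all sizes. It is closed under $\oplus$ and contains each residual $A-\partial s(A)$. We seek one measure which levels all of $\Z$. The next lemma is due to Aubrun and Nechita \cite{an}; we include a short proof.

\begin{lem}\label{lem:dom}
Suppose $K_k(x)>K_k(y)$ for all $k\in\Rb$. Let $S_N$ and $S'_N$ be sums of $N$ independent uniformly chosen entries of $x$ and of $y$, respectively. For all large $N$,
\[ P(S_N\ge Nc)\ge P(S_N'\ge Nc)\quad\text{for all }c\in\R. \]
\end{lem}
\begin{proof}
By compactness, $K_k(x)\ge K_k(y)+3\epsilon$ for some $\epsilon>0$ and all $k$. First let $c\ge K_0(x)-\epsilon/2$. We may assume $c\le\max y$, so that $c+\epsilon<\max x$. Choose $k$ so that $x$ has mean $c+\epsilon$ under weights proportional to $e^{kx_l}$. Then $k\ge k_0$ for some $k_0>0$ independent of $c$. Under these weights, Chebyshev's inequality gives the event $c\le S_N/N\le c+2\epsilon$ probability at least $\frac12$ for large $N$, uniformly in $c$. Hence for large $N$
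\[ P(S_N\ge Nc)\ge\tfrac12e^{Nk(K_k(x)-c-2\epsilon)}\ge\tfrac12e^{Nk_0\epsilon}\,e^{Nk(K_k(y)-c)}\ge P(S_N'\ge Nc), \]
the last step by Markov's inequality. The range $c\le K_0(y)+\epsilon/2$ follows by applying this to the pair $(-y,-x)$ and taking left limits in $c$. In the remaining range the two probabilities tend uniformly to $1$ and $0$.
\end{proof}

\begin{prop}\label{prop:nodom}
No $E\in\Z$ has rows with $K_k(E_i)>K_k(E_j)$ for all $k\in\Rb$.
\end{prop}
\begin{proof}
Suppose it does, and choose $\eta>0$ such that the inequalities persist with $E_j+\eta$ in place of $E_j$. Let $G\in\Z$ be the $N$-fold sum $E\oplus\dots\oplus E$, and put $\bi=(i,\dots,i)$, $\bj=(j,\dots,j)$ and $D=\osc E_j$. Sort the rows $G_\bi$ and $G_\bj$. By Lemma \ref{lem:dom}, for large $N$ each entry of the first exceeds the corresponding entry of the second by at least $N\eta$.

Consecutive entries of the sorted row $G_\bj$ differ by at most $D$, because one can pass from its smallest to its largest entry by changing one coordinate at a time. Delete the diagonal entry from each row and match the rest in sorted order. This gives a bijection $\pi_0$, from the items other than $\bi$ to the items other than $\bj$, with
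\[ G_{\bi l}\ge G_{\bj\pi_0(l)}+N\eta-D. \]
Extend it to a permutation by $\pi_0(\bi)=\bj$.

To apply (A1) we need $l\succeq\pi_0(l)$, and around a cycle of $\pi_0$ this would require exact ties, which we do not control. We therefore merge the cycles, by the patching device of Gilmore and Gomory \cite{gilgom}. List the items other than $\bj$ in the sorted order of $G_\bj$. Consecutive values in this list differ by at most $2D$. Every cycle of $\pi_0$ meets the list, so we can choose pairs of neighbors in the list which form a spanning tree on the set of cycles.

Compose $\pi_0$ on the left with the transpositions of these pairs, first those starting at an odd position and then those starting at an even position. Each transposition joins two different cycles, so the result $\pi$ is a single cycle, and still $\pi(\bi)=\bj$. Each image has moved by at most two places in the list. Thus for large $N$
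\[ G_{\bi l}\ge G_{\bj\pi(l)}+N\eta-5D>G_{\bj\pi(l)}\quad\text{for all }l\ne\bi. \]

The sequence $\bj,\pi(\bj),\pi^2(\bj),\dots,\bi$ runs through all items. Take $t$ strictly decreasing along it, and so small that the strict inequalities above also hold for $G+\partial t$. In this matrix \eqref{eqn:score} gives $l\succ\pi(l)$ for all $l\ne\bi$, and $\bj\succ\bi$. This contradicts (A1).
\end{proof}

For uniqueness we use test vectors as in \cite{mpst}.

\begin{lem}\label{lem:ident}
Let $\sigma$ be a finite signed measure on $\Rb$. If $\Phi_\sigma$ vanishes on all vectors, then $\sigma=0$. If it vanishes on all vectors $(L,-L,0,\dots,0)$ of length at least $3$, then $\sigma=\check\sigma$.
\end{lem}
\begin{proof}
Fix $a>0$, and let $x=(L,0,\dots,0)\in\R^m$ with $L=(\log m)/a$. As $m\to\infty$, the ratio $K_k(x)/L$ converges boundedly to $g_a(k):=(1-a/k)1_{\{k>a\}}$. Suppose $\int g_a\,d\sigma=0$ for all $a$. Letting $a\to\infty$ gives $\sigma\{\infty\}=0$, and differentiating twice in $a$, in the sense of distributions, gives $\sigma=0$ on $(0,\infty)$. The vectors $-x$ and the constant vectors complete the first claim. For $(L,-L,0,\dots,0)$ the limit is $g_a(k)-g_a(-k)$, so the same argument applies to $\sigma-\check\sigma$.
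\end{proof}

\begin{prop}\label{prop:unique}
Some probability measure $\mu$ levels every $E\in\Z$. Every finite signed measure with this property is a multiple of $\mu$.
\end{prop}
\begin{proof}
By \eqref{eqn:add}, the functions $k\mapsto K_k(E_i)-K_k(E_j)$ with $E\in\Z$ form an additive subgroup of $C(\Rb)$. By Proposition \ref{prop:nodom} it contains no strictly positive function. Neither does its real span, since the coefficients of a strictly positive combination can be made rational and then integral. The strictly positive functions form an open convex cone. The Hahn--Banach and Riesz theorems therefore give a probability measure $\mu$ which annihilates the span.

Let $\sigma$ level $\Z$, and write $w=\sigma\{-\infty,\infty\}$. After subtracting a multiple of $\mu$ we may assume $\sigma(\R)+2w=0$. We must show that $\sigma=0$.

Given $x\in\R^{\mathbb Z_m}$, take two classes of items, $\mathbb Z_m$ and $\mathbb Z_m\times\{1,\dots,R\}$. Let $g$ beat each $(h,\cdot)$ by $x_{h-g}$, and let the margins within a class be $0$. By symmetry the scores are constant on each class; let $c$ be the first score minus the second. In the residual, a row of the first class consists of $R$ copies of $x-c$ and $m$ zeros. A row of the second consists of one copy of $c-x$ and $mR$ zeros. Proposition \ref{prop:nodom} forces $\min x\le c\le\max x$.

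Let $R\to\infty$ along a subsequence on which $c$ converges. The difference of $K_k$ between the two rows converges boundedly, to $K_k(x)-c$ for finite $k$ and to $\max x+\min x-2c$ for $k=\pm\infty$. On integrating against $\sigma$, the terms in $c$ cancel and leave
\[ \int_\R K_k(x)\,d\sigma+w(\max x+\min x)=0. \]
By Lemma \ref{lem:ident}, $\sigma$ vanishes on $\R$ and $w=0$. So $\sigma=\eta(\delta_\infty-\delta_{-\infty})$ and $\Phi_\sigma=\eta\osc$ for some $\eta$.

Finally, let $C$ be the matrix on three items with $C_{12}=C_{23}=C_{31}=1$, and add a fourth item with zero margins. Up to order, the residual has rows $(0,1,-1,\gamma)$ and $(-\gamma,-\gamma,-\gamma,0)$ for some $\gamma$. Their oscillations differ, so $\eta=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) For the measure $\mu$ of Proposition \ref{prop:unique}, the vector $s(A)$ is a $\mu$-eigenvector with the required property. Let $\mu'$ be another measure as in (a), and let $E\in\Z$ have $\mu'$-eigenvalue $\lambda'$. Let $t$ equal $\epsilon>0$ at $i$ and $0$ elsewhere. Then $i$ is strictly first in $E+\partial t$. So $E$ has a $\mu'$-eigenvector $u$ with $u_l\le u_i+\epsilon$ for all $l$, whence $\lambda'\le\Phi_{\mu'}(E_i)+\epsilon$. Using $-t$ gives $\lambda'\ge\Phi_{\mu'}(E_i)-\epsilon$. Thus $\mu'$ levels $\Z$, and $\mu'=\mu$.

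(c) Let $\mu(\R)>0$. By uniqueness and \eqref{eqn:add}, $V_\mu$ respects relabeling and satisfies the two identities of Lemma \ref{lem:score}. These give (A2) and (A3), and closedness follows from continuity. Suppose that $A_{il}\ge A_{j\pi(l)}$ and $l\succeq\pi(l)$ for all $l\neq i$, and that $j\succeq i$. Then the residual satisfies $E_{il}\ge E_{j\pi(l)}$ and $E_{ii}=E_{jj}=0$. Since $\Phi_\mu$ is strictly increasing and $\Phi_\mu(E_i)=\Phi_\mu(E_j)$, none of the assumed inequalities is strict. Hence the method is regular.

Conversely, take a regular method. Letting $t\to0$ in \eqref{eqn:score}, closedness shows that items with equal scores are tied, so the method ranks exactly by $s$. The sets $\{A:s(A)_i-s(A)_j\ge c\}$ are translates of closed sets, so $s$ is continuous. Suppose $\mu(\R)=0$. The matrix $C\oplus0_2$ has constant scores. Change the margin of $i=(1,1)$ over $j=(1,2)$ to a small $\epsilon>0$. In the new matrix $A$, the maxima and minima of $A_i+s$ and $A_j+s$ occur at other items, where the two rows agree. So $s_i=s_j$. But the strong form of self-consistency, with $\pi(j)=i$ and $\pi(l)=l$ otherwise, gives $i\succ j$. Hence $\mu(\R)>0$.

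(b) Only the case $\mu(\R)=0$ remains. Let $\mu_m=(1-\frac1m)\mu+\frac1m\delta_0$, and let $s(A)$ be the limit of the bounded sequence $V_{\mu_m}(A)$ along a fixed nonprincipal ultrafilter. This is a $\mu$-eigenvector. It respects relabeling and satisfies the identities of Lemma \ref{lem:score}, so the ranking by $s$ satisfies (A2) and (A3).

If (A1) failed, some residual would have $E_{il}>E_{j\pi(l)}$ for all $l\ne i$. Then $\max E_i\ge\max E_j$, with equality only if $E_i\le0$, and $\min E_i\ge\min E_j$, with equality only if $E_j\ge0$. The two equalities cannot both hold, so $\mu=\delta_\infty$ or $\mu=\delta_{-\infty}$, and the eigenvalue is $0$. Then $E\le0$ or $E\ge0$ entrywise, so $E=0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stable}}\label{sec:stable}
Let $\mu(\R)>0$, and put $p=\mu\{\infty\}$ and $q=\mu\{-\infty\}$. Since $V_{\check\mu}(A)=-V_\mu(-A)$, all conditions in Theorems \ref{thm:stable} and \ref{thm:mono} are unchanged when $\mu$ is replaced by $\check\mu$. Circulant matrices lie in $\Z$. If $\mu\ne\check\mu$, then by Lemma \ref{lem:ident}, after this replacement if necessary, there is a circulant $Z$ with $\lambda(Z)>0$. If $\mu=\check\mu$, let $Z$ be any nonzero circulant; then $\lambda(Z)=0$.

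For $E\in\Z$ put $\gamma(E):=-\lambda(E)/(1-q)$. Both $\lambda$ and $\gamma$ are additive under $\oplus$. Call $E\in\Z$ \emph{wide} if
\[ \min E_i<\gamma(E)<\max E_i\quad\text{for all }i, \]
and, in case $\mu\ne\check\mu$, also $\lambda(E)\ge0$. The matrix $Z$ is wide, because $0\le\lambda(Z)<(1-2q)\|Z\|$. Wide matrices are closed under $\oplus$, and each $E\in\Z$ becomes wide after adding enough copies of $Z$ by $\oplus$. So Proposition \ref{prop:unique} gives:
\begin{equation}\label{eqn:wide}
\text{a signed measure of total mass $1$ which levels all wide matrices equals $\mu$.}
\end{equation}

Let $E^{[m]}$ be the matrix $E\oplus0_m$ together with one new item whose margins are all $0$. Bordered circulants of this kind were used by Boz\'oki \cite{bozoki}.

\begin{lem}\label{lem:new}
Let $E$ be wide. As $m\to\infty$, the vector $V_\mu(E^{[m]})$ tends, modulo constants, to $0$ on the old items and to $\gamma(E)$ on the new one.
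\end{lem}
\begin{proof}
The $m$ copies of an item $i$ share a score $u_i$. Let $\gamma$ be the score of the new item. The scores are bounded modulo constants, and each limit point $(u,\gamma)$ solves, for some $\lambda$,
\begin{align*}
u_i+\lambda&=\int_\R K_k(E_i+u)\,d\mu+p\max(E_i+u,\gamma)+q\min(E_i+u,\gamma),\\
\gamma+\lambda&=\int_\R K_k(u)\,d\mu+p\max(u,\gamma)+q\min(u,\gamma).
\end{align*}
All right sides are strictly increasing in $u_1$, so the argument of Lemma \ref{lem:eig} shows that the solution is unique modulo constants. Since $E$ is wide, and either $\gamma(E)\le0$ or $p=q$, the pair $(0,\gamma(E))$ is a solution with $\lambda=\lambda(E)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
For $\nu_k$, the zero-fiber is given by $\sum_l\sinh kE_{il}=0$ for all $i$, or by $\sum_lE_{il}=0$ if $k=0$. These conditions survive a border of zeros. For $\delta_k$ with $k\neq0$, it consists of the $E$ for which $[e^{kE_{ij}}]$ has constant row sums. The bordered matrix then preserves the positive vectors which are constant on the old items, so its principal eigenvector is one of them. Hence both families are stable.

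Conversely, assume stability. For a row $X$ of a wide matrix $E$ of size $n$, define
\[ f_X(k):=\exp\big(k(\gamma(E)-K_k(X))\big),\qquad k\in\R. \]
These functions are positive and continuous, vanish at infinity, and satisfy $f_{X\oplus W}=f_Xf_W$. Let $X,Y$ be rows of $E$, and let $g:=(f_X-f_Y)/k$, extended continuously to $k=0$. Then $g(k)=0$ if and only if $K_k(X)=K_k(Y)$. We claim that
\begin{equation}\label{eqn:orth}
\int_\R g\,f_W\,d\mu=0\quad\text{for every row $W$ of every wide matrix.}
\end{equation}

By stability we may give score $0$ to all old items of $E^{[m]}$. By Lemma \ref{lem:new}, the score $\gamma_m$ of the new item tends to $\gamma(E)$. Define $f_{X,m}$ like $f_X$, with $\gamma_m$ in place of $\gamma(E)$. For large $m$ we have $\min X<\gamma_m<\max X$, and hence $f_{X,m}\le n$. The new entry therefore does not change $K_{\pm\infty}$ of the row $X$, while for finite $k$ it adds $\frac1k\log\frac{nm+f_{X,m}}{nm+1}$ to $K_k(X)$. The same holds for $Y$. Since $\Phi_\mu$ agrees on the two rows both before and after the new item is added,
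\[ \int_\R\frac{nm}{k}\log\frac{nm+f_{X,m}(k)}{nm+f_{Y,m}(k)}\,d\mu(k)=0. \]
The integrand tends to $g$ and is bounded in absolute value by $n|K_k(X)-K_k(Y)|$. So $\int_\R g\,d\mu=0$. Applying this to the rows $X\oplus W$ and $Y\oplus W$ gives \eqref{eqn:orth}. Now fix a finite point $k_0$ in the support of $\mu$.

Suppose first that $\mu\ne\check\mu$. Then the functions $f_W$ separate points. Indeed, if $k\neq k'$ and $f_W(k)=f_W(k')$ for all $W$, then $\sigma=(k\delta_k-k'\delta_{k'})/(k-k')$ satisfies $\Phi_\sigma(E_i)=\gamma(E)$ for all wide $E$ and all $i$. By \eqref{eqn:wide} we get $\sigma=\mu$, and so $\lambda(Z)=\gamma(Z)$, contrary to $\lambda(Z)>0$. By the Stone--Weierstrass theorem, the $f_W$ span a dense subspace of $C_0(\R)$. Hence \eqref{eqn:orth} gives $g(k_0)=0$. So $\delta_{k_0}$ levels all wide matrices, and $\mu=\delta_{k_0}$.

Suppose next that $\mu=\check\mu$. For a row $W$ of $Z$, the function $f_W$ is even and strictly decreasing in $|k|$. Its positive powers span a dense subspace of the even functions in $C_0(\R)$, so \eqref{eqn:orth} gives $g(k_0)+g(-k_0)=0$. If $k_0=0$, then $\mu=\delta_0$ as before. Otherwise put $x_\pm=f_X(\pm k_0)$ and $y_\pm=f_Y(\pm k_0)$. The pairs $X,Y$ and $X\oplus X,\,Y\oplus Y$ yield
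\[ x_+-x_-=y_+-y_-,\qquad x_+^2-x_-^2=y_+^2-y_-^2. \]
So either $x_+=x_-$ and $y_+=y_-$, or $x_\pm=y_\pm$. In both cases $x_+/x_-=y_+/y_-$, which says that $\Phi_{\nu_{k_0}}(X)=\Phi_{\nu_{k_0}}(Y)$. By \eqref{eqn:wide}, $\mu=\nu_{k_0}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mono} and Corollary \ref{cor:char}}
We need a test for monotonicity. A \emph{block} with margin $y$ is a set of six items $1,2,3,1',2',3'$ with the following properties. First, $E_{12}=E_{23}=E_{31}=y$, and likewise for the primed items. Second, the margins between the two triples are $0$. Third, the six items have the same margin against any given outside item.

\begin{lem}\label{lem:test}
Let $E\in\Z$ contain a block. Suppose that, near $E_1$, the function $\Phi_\mu$ is the sum of a $C^1$ function and a function of the coordinates outside the block. Let $a,b,z$ be its partial derivatives at $E_1$ in the block coordinates with values $y,-y,0$, respectively. If the ranking by $V_\mu$ is monotone, then
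\begin{equation}\label{eqn:test}
(1-\alpha\beta)\,a\ge(\alpha+\beta^2)\,b,\qquad\text{where }\alpha=a-z,\quad\beta=b-z.
\end{equation}
\end{lem}
\begin{proof}
Raise $E_{12}$ by $\epsilon$. The primed items keep equal scores, which we normalize to $0$. All scores then tend to $0$ with $\epsilon$. Let $u=(u_1,u_2,u_3)$ be the scores of the unprimed triple. Subtract equation \eqref{eqn:eig} of a primed item from that of item $h\in\mathbb Z_3$. The outside coordinates agree, so the mean value theorem gives
\[ u_h=\alpha u_{h+1}+\beta u_{h-1}+\epsilon\phi_h+o(\epsilon+|u|),\qquad \phi=(a,-b,0). \]
Since $a+b+4z\le1$ and $z>0$, we have $|\alpha|+|\beta|<1$. So the system has a positive determinant $\Delta=1-\alpha^3-\beta^3-3\alpha\beta$, and solving it gives
\[ u_1=\frac\epsilon\Delta\big((1-\alpha\beta)a-(\alpha+\beta^2)b\big)+o(\epsilon). \]
Items $1$ and $1'$ were tied, so monotonicity requires $u_1\ge0$.
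\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mono}]
(d)$\Rightarrow$(a). The vector $V_{\nu_k}(A)$ minimizes a sum of hyperbolic cosines, or of squares, of the residual entries.

(a)$\Rightarrow$(b). We use the notation of Section \ref{sec:stable}. Suppose that a wide $E$ has $\lambda(E)\ne0$. By Lemma \ref{lem:new}, the residual entries of the new item of $E^{[m]}$ against the old items all tend to $-\gamma(E)\ne0$. For large $m$, a small change in its score reduces all of them in absolute value, contradicting (a). So $\lambda$ vanishes on wide matrices, and by additivity on $\Z$. Every $A$ has the same eigenvalue as its residual.

(b)$\Rightarrow$(c). Raise $A_{ij}$, and let $u$ be the resulting change in the scores. Suppose $u_i<u_h=\max u$. Then no entry in row $h$ of the residual increases, and its $i$-th entry decreases. So the eigenvalue decreases, contrary to (b). Hence $u_i=\max u$, which gives (c).

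(c)$\Rightarrow$(d). Suppose first that $|k|$ is $\mu$-almost surely constant. Then $\mu=\delta_0$, or $\mu=\theta\delta_k+(1-\theta)\delta_{-k}$ with $0<k<\infty$. In the latter case let $E$ be a single block. As $y\to\infty$ we have $(a,b,z)\to(\theta,1-\theta,0)$, and \eqref{eqn:test} becomes $\theta^3\ge(1-\theta)^3$. Letting $y\to-\infty$ gives the reverse inequality. So $\mu=\nu_k$.

Otherwise there is $\kappa\in(0,\infty)$ with $\mu\{\pm\kappa\}=0$ and $0<\mu\{|k|>\kappa\}<1$. We derive a contradiction. Replacing $\mu$ by $\check\mu$ if necessary, assume $b_0:=\mu(\kappa,\infty]>0$. Fix $d>0$ with $e^{-\kappa d}<b_0^3$.

For large $m$ put $L=(\log m)/\kappa$, and take blocks $P_1,\dots,P_m,Q_1,\dots,Q_m$ with margin $y=-L$. Let each item of $P_h$ lose by $L+d$ to the items of $Q_h$, and win by $c\ge0$ against the items of $Q_{h'}$ for $h'\ne h$. All other margins between blocks are $0$. Up to order, and with exponents denoting repetition, every row in a $P$-block is
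\[ X=\big(L,\ -L,\ 0^{\,6m-2},\ (-L-d)^{6},\ c^{\,6m-6}\big), \]
and every row in a $Q$-block is $-X$. So the matrix lies in $\Z$ if and only if
\[ H_m(c):=\int\big(K_k(X)+K_{-k}(X)\big)\,d\mu(k)=0. \]

Fix $c$ and let $m\to\infty$. The integrand tends to $c$ for $|k|<\kappa$. For $|k|>\kappa$ it tends to $-|k|^{-1}\log(1+6e^{|k|d})$, read as $-d$ at infinity. The convergence is bounded. For $|k|\le\kappa/2$ this follows from monotonicity in $k$, and for $|k|\ge\kappa/2$ it follows from
\[ \tfrac17e^{-kd}\le\frac{\sum_le^{kX_l}}{\sum_le^{-kX_l}}\le e^{2kc}\qquad(k>0). \]
So $\lim H_m$ is an affine function of $c$ with positive slope, and is negative at $0$. Hence for large $m$ the function $H_m$ has a zero $c_m\ge0$, and we can take these zeros bounded.

Set $c=c_m$. For large $m$ the maximum of $X$ is attained only at the block entry $L$, and the minimum only outside the block. So Lemma \ref{lem:test} applies to $P_1$. For finite $k$, the partial derivatives of $K_k$ are $e^{kX_l}/\sum_{l'}e^{kX_{l'}}$. At a zero entry this is at most $1/(6m-2)$. At the entry $L$ it tends to $1$ for $k>\kappa$ and to $0$ for $k<\kappa$. At the entry $-L$ it tends to $0$ for $k>-\kappa$, and is at most $e^{-\kappa d}$ for $k<-\kappa$. The same statements hold at $k=\pm\infty$. Therefore
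\[ z\to0,\qquad b\to b_0,\qquad\limsup a\le e^{-\kappa d}. \]
Now \eqref{eqn:test} gives $e^{-\kappa d}\ge b_0^3$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:char}]
For a unit-free method, Lemma \ref{lem:score} gives $s(cA)=c\,s(A)$, so $c\Z=\Z$ for $c>0$. By \eqref{eqn:add} and Proposition \ref{prop:unique}, $\mu$ is invariant under $k\mapsto ck$. A finite measure with this property is carried by $\{-\infty,0,\infty\}$. The same argument with $c=-1$ shows that a reversible method has $\mu=\check\mu$. For regular methods the converse follows from $V_{\check\mu}(A)=-V_\mu(-A)$. The remaining claims can now be read off from Theorems \ref{thm:stable} and \ref{thm:mono}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:graph}}
By (A0) the thresholds $\tau_{ij}$ are finite, so Lemma \ref{lem:score} holds, and zero matrices lie in $\Z$. The proof of Proposition \ref{prop:nodom} needs one change, because the rows $E_i,E_j$ may now have different lengths $d_i,d_j\ge2$.

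Take a tree with vertices $a,b$ at distance $3$, of degrees $d_j^N-1$ and $d_i^N-1$, and let $O$ be the zero matrix on it. In $G\oplus O$, the items $(\bi,a)$ and $(\bj,b)$ have rows of equal length and disjoint closed neighborhoods. As before, for large $N$ sorting gives a bijection $\pi_0$ between their neighbors under which every margin of $(\bi,a)$ is strictly larger. Let $t$ be a small positive constant on $(\bj,b)$ and on the neighbors of $(\bi,a)$, and $0$ elsewhere. Then \eqref{eqn:score} contradicts (A1). The existence of $\mu$ follows as in Proposition \ref{prop:unique}, and its uniqueness follows from the case of complete graphs.

Conversely, let $\mu(\R)>0$, and define $F$ as in Lemma \ref{lem:eig}. For uniqueness, suppose that $u$ in \eqref{eqn:max} is not constant. At a maximizer of $u$ with a lower neighbor we get $\lambda<\lambda'$, and at a minimizer with a higher neighbor we get $\lambda>\lambda'$, a contradiction.

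For existence we use the recession argument of \cite{gg}. For $0<\theta<1$, the contraction $\theta F$ has a fixed point $u$, and $F(u)-u=(\theta^{-1}-1)u$ has sup-norm at most $\|A\|$. If $\osc u$ stays bounded along some sequence $\theta\to1$, then any limit point modulo constants is an eigenvector. Otherwise $(u-\min u)/\osc u$ has a nonconstant limit point $w$. By \eqref{eqn:add} it satisfies
\[ w_i=\mu(0,\infty]\,\max w_{[i]}+\mu\{0\}\,K_0(w_{[i]})+\mu[-\infty,0)\,\min w_{[i]}, \]
where $w_{[i]}$ is the restriction of $w$ to $i$ and its neighbors. If $\mu(0,\infty]<1$, every neighbor of a maximizer of $w$ is a maximizer. If $\mu(0,\infty]=1$, the same is true of minimizers. Either way $w$ is constant, a contradiction.

Axioms (A1)--(A3) follow as in Theorem \ref{thm:main}(c). Axiom (A0) follows from $V_\mu(0)=0$ and $V_\mu(A+\partial t)=V_\mu(A)+t$. \qed

\begin{thebibliography}{99}
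\bibitem{an} G. Aubrun and I. Nechita. Stochastic domination for iterated convolutions and catalytic majorization. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 45:611--625, 2009.
\bibitem{barzilai} J. Barzilai. Deriving weights from pairwise comparison matrices. \emph{J. Oper. Res. Soc.}, 48:1226--1232, 1997.
\bibitem{bcc} R. Blanquero, E. Carrizosa and E. Conde. Inferring efficient weights from pairwise comparison matrices. \emph{Math. Methods Oper. Res.}, 64:271--284, 2006.
\bibitem{bozoki} S. Boz\'oki. Inefficient weights from pairwise comparison matrices with arbitrarily small inconsistency. \emph{Optimization}, 63:1893--1901, 2014.
\bibitem{bc} S. Boz\'oki and L. Csat\'o. Theoretical properties of the eigenvector method. arXiv:2603.24274, 2026.
\bibitem{cs} P. Yu. Chebotarev and E. Shamis. Characterizations of scoring methods for preference aggregation. \emph{Ann. Oper. Res.}, 80:299--332, 1998.
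\bibitem{csato} L. Csat\'o. A characterization of the Logarithmic Least Squares Method. \emph{European J. Oper. Res.}, 276:212--216, 2019.
\bibitem{cp} L. Csat\'o and D. G. Petr\'oczy. On the monotonicity of the eigenvector method. \emph{European J. Oper. Res.}, 292:230--237, 2021.
\bibitem{elsner} L. Elsner and P. van den Driessche. Max-algebra and pairwise comparison matrices. \emph{Linear Algebra Appl.}, 385:47--62, 2004.
\bibitem{fichtner} J. Fichtner. On deriving priority vectors from matrices of pairwise comparisons. \emph{Socio-Econ. Plann. Sci.}, 20:341--345, 1986.
\bibitem{gg} S. Gaubert and J. Gunawardena. The Perron--Frobenius theorem for homogeneous, monotone functions. \emph{Trans. Amer. Math. Soc.}, 356:4931--4950, 2004.
\bibitem{gilgom} P. C. Gilmore and R. E. Gomory. Sequencing a one state-variable machine: a solvable case of the traveling salesman problem. \emph{Oper. Res.}, 12:655--679, 1964.
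\bibitem{jlyy} X. Jiang, L.-H. Lim, Y. Yao and Y. Ye. Statistical ranking and combinatorial Hodge theory. \emph{Math. Program.}, 127:203--244, 2011.
\bibitem{jbw} C. R. Johnson, W. B. Beine and T. J. Wang. Right-left asymmetry in an eigenvector ranking procedure. \emph{J. Math. Psych.}, 19:61--64, 1979.
\bibitem{mpst} X. Mu, L. Pomatto, P. Strack and O. Tamuz. Monotone additive statistics. \emph{Econometrica}, 92:995--1031, 2024.
\bibitem{osborne} E. E. Osborne. On pre-conditioning of matrices. \emph{J. ACM}, 7:338--345, 1960.
\bibitem{saaty} T. L. Saaty. A scaling method for priorities in hierarchical structures. \emph{J. Math. Psych.}, 15:234--281, 1977.
\bibitem{nmt} N. M. Tran. Pairwise ranking: choice of method can produce arbitrarily different rank order. arXiv:1103.1110, 2011.
\bibitem{tran} N. M. Tran. HodgeRank is the limit of Perron Rank. arXiv:1201.4632, 2012.
\end{thebibliography}
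\end{document}
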